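\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\LL}{\mathcal L}

\title{The limits of the LAN information bound\\ for discretely observed diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary reflected diffusion on $[0,1]$, with known constant volatility and unknown drift $b$, is observed at $n+1$ times a fixed distance apart. This model is known to be locally asymptotically normal (LAN). Let $\psi\neq0$ be a $C^2$ function vanishing at the endpoints. We show that the information bound for $\int\psi b$ is uniformly finite over the drifts whose primitive lies in a $\gamma$-H\"older ball. Yet the minimax rate over this class is $n^{-1/2}$ only if $\gamma\ge1/4$. For $0<\gamma<1/4$ it is exactly
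\[
n^{-\gamma(9-4\gamma)/(2+8\gamma)} .
\]
The same rates hold for the entropy and the squared $L^2$-norm of the invariant density. For $\gamma<1/4$ they are polynomially faster than any rate attainable from an independent sample of that density. The lower bound uses drifts that oscillate on two scales. The upper bound uses a spectral estimator of the scale function, which requires no smoothness bound.
\end{abstract}

\section{Introduction}

Let $(X_t:t\ge0)$ solve
\[
dX_t=b(X_t)\,dt+\sqrt2\,dW_t
\]
in $[0,1]$, with reflection at the endpoints. We wish to estimate real functionals of the drift $b$ from the low frequency sample
\begin{equation}\label{sample}
X^{(n)}=(X_0,X_\Delta,\dots,X_{n\Delta}),
\end{equation}
where $\Delta>0$ stays fixed as $n\to\infty$.

Much is known about estimating the coefficients as functions. Building on the spectral identification of Hansen, Scheinkman and Touzi \cite{hst}, Gobet, Hoffmann and Rei\ss{} \cite{ghr} found the minimax rates. Nickl and S\"ohl \cite{ns} obtained posterior contraction rates, and Chorowski and Trabs \cite{ct} treated random sampling times. Multidimensional models are studied in \cite{n24,abjn,gw}. For continuous observations, there is also an efficiency theory for functionals, see Nickl and Ray \cite{nr}.

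For the sample (\ref{sample}), Wang \cite{wang} established the LAN expansion at every $C^1$ drift that vanishes at the endpoints. In Section 2.4 of that paper he proposed to derive from it efficiency bounds for the functionals $\langle\psi,b\rangle_{L^2}$. He left open for which $\psi$ these bounds are finite, and he suggested in Section 2.1 that the regularity of $b$ could be lowered. We ask how far this programme can go: under which uniform regularity assumptions does a finite information bound give the right rate, and what is the right rate otherwise?

For independent data, Ritov and Bickel \cite{rb} showed that a finite information bound need not be attainable. Smooth nonlinear integral functionals of a $\gamma$-H\"older density can be estimated at rate $n^{-1/2}$ if $\gamma\ge1/4$, and only at rate $n^{-4\gamma/(1+4\gamma)}$ if $\gamma<1/4$. See Bickel and Ritov \cite{br}, Birg\'e and Massart \cite{bm}, Laurent \cite{laurent} and Kerkyacharian and Picard \cite{kp}. These are the closest earlier results, because for $\psi$ vanishing at the endpoints
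\begin{equation}\label{parts}
\langle\psi,b\rangle_{L^2}=-\int_0^1\psi'\log\mu_b ,
\end{equation}
where $\mu_b$ is the invariant density. Their lower bounds do not transfer to (\ref{sample}), since the transitions carry further information about $\mu_b$. Slow rates for smooth linear functionals have also been found recently in Darcy's inverse problem \cite{lch}.

Our main result is the minimax rate, up to constants, over drifts whose primitive lies in a $\gamma$-H\"older ball. It holds for every nonzero $\psi\in C^2$ with a finite information bound. The threshold for the rate $n^{-1/2}$ is again $\gamma=1/4$, but below the threshold the exponent is
\[
\frac{\gamma(9-4\gamma)}{2+8\gamma}=\frac{4\gamma}{1+4\gamma}+\frac{\gamma(1-4\gamma)}{2+8\gamma}.
\]
It lies strictly between the exponent for independent data and $1/2$. Two facts explain this.
\begin{itemize}
\item Since the volatility is known, the transitions give access to the scale density $1/\mu_b$. Away from the boundary, $\int w/\mu_b$ can be estimated with error $\|w'\|_\infty n^{-1/2}$, however rough $\mu_b$ is. As $t\mapsto1/t$ is convex, this reveals the local variance of oscillations of $\mu_b$ that the marginal distribution cannot detect.
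\item To correct (\ref{parts}) for these oscillations one needs a weight $w$ proportional to $\psi'\mu_b$, which is itself only $\gamma$-H\"older. The weight has to be smoothed, and the loss is unavoidable: the data cannot tell whether fine oscillations sit on the crests or in the troughs of a coarser one.
\end{itemize}
That a rapidly oscillating potential changes the effective diffusivity is classical in homogenisation theory. Pavliotis and Stuart \cite{ps} study its effect on parametric estimators. We combine it with the random sign priors of \cite{br,bm}.

Section \ref{sec:main} states the results and proves the lower bound. Section \ref{sec:upper} constructs the estimators. Section \ref{sec:spec} contains the spectral estimates on which both rest.

\section{Main results}\label{sec:main}

\subsection{A reflected diffusion model}

As in \cite{wang}, let $C^1_0=\{b\in C^1([0,1]):b(0)=b(1)=0\}$. For $b\in C^1_0$ the reflected diffusion has generator $u''+bu'$ with Neumann boundary conditions, and invariant density $\mu_b\propto\exp(\int_0^\cdot b)$. We assume $X_0\sim\mu_b$, write $Y_i=X_{i\Delta}$, and denote the law of (\ref{sample}) by $\PP_b$. For $0\le\gamma\le1$ and $B>0$ set
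\[
\Theta(\gamma,B)=\Big\{b\in C^1_0:\ \Big|\int_x^yb\Big|\le B(y-x)^\gamma\ \text{ for all }0\le x<y\le1\Big\}.
\]
These classes decrease in $\gamma$. They are not bounded in $C^1$, but the LAN expansion holds at each of their elements. For $b\in\Theta(\gamma,B)$,
\begin{equation}\label{mubounds}
e^{-B}\le\mu_b\le e^B,\qquad|\mu_b(x)-\mu_b(y)|\le Be^B|x-y|^\gamma .
\end{equation}

The constants $c,C>0$, and those implicit in $\lesssim$, $\gtrsim$ and $\simeq$, may depend on $\Delta$, on the parameters of the class and on the functional. They never depend on $b$ or $n$. Throughout, $n$ is sufficiently large.

\subsection{Stability of the transition densities}

Oscillating drifts lead out of the model, so we embed it in a larger one. For $\Lambda>1$, let $\mathcal A_\Lambda$ be the set of pairs of measurable functions $m,r:[0,1]\to[\Lambda^{-1},\Lambda]$ with $\int m=1$. Define
\[
\LL_{m,r}u=\frac1m\Big(\frac{u'}r\Big)'
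\]
with Neumann conditions. That is, $-\LL_{m,r}$ is the self-adjoint operator in $L^2(m)$ given by the form $\int u'v'/r$ on $H^1$. Let $0=\lambda_0<\lambda_1<\cdots$ be its eigenvalues and $u_0=1,u_1,\dots$ its orthonormal eigenfunctions, and put
\begin{equation}\label{qdef}
q_{m,r}(x,y)=\sum_{j\ge0}e^{-\lambda_j\Delta}u_j(x)u_j(y).
\end{equation}
Let $\Q_{m,r}$ be the law of the stationary chain $(Y_0,\dots,Y_n)$ with transition density $q_{m,r}(x,y)m(y)$. Its density is
\begin{equation}\label{lik}
\prod_{i=0}^nm(y_i)\prod_{i=1}^nq_{m,r}(y_{i-1},y_i).
\end{equation}
The original model is the case $r=1/m$: we have $\PP_b=\Q_{\mu_b,1/\mu_b}$.

Define the weak norm $\|v\|_*=\sup_x|\int_0^xv|$. If $h$ has finite total variation $V(h)$, integration by parts gives
\begin{equation}\label{bv}
\Big|\int_0^1vh\Big|\le\|v\|_*\big(\|h\|_\infty+V(h)\big).
\end{equation}

\begin{prop}\label{prop:stab}
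There are $c,C>0$, depending only on $\Lambda$ and $\Delta$, such that for all $(m,r),(\tilde m,\tilde r)\in\mathcal A_\Lambda$ the kernel $q_{m,r}$ is $C$-Lipschitz, $c\le q_{m,r}\le C$, and
\begin{equation}\label{stab}
\|q_{m,r}-q_{\tilde m,\tilde r}\|_\infty\le C\big(\|m-\tilde m\|_*+\|r-\tilde r\|_*\big).
\end{equation}
\end{prop}

The proof is in Section \ref{sec:spec}. Related $L^2$ estimates for smooth coefficients appear in \cite{ghr,ns}. Using the chain rule for the Kullback--Leibler divergence, and bounding each term by the $\chi^2$-divergence, we deduce
\begin{equation}\label{kl}
\mathrm{KL}(\Q_{m,r},\Q_{\tilde m,\tilde r})\lesssim n\big(\|m-\tilde m\|_\infty+\|r-\tilde r\|_*\big)^2 .
\end{equation}

\subsection{The information bound}

Let $p_b$ be the transition density of $(Y_i)$. By Theorems 1 and 2 of \cite{wang}, for all $b,h\in C^1_0$ the score $A_bh=\partial_\eta\log p_{b+\eta h}|_{\eta=0}$ exists pointwise, and
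\[
\log\frac{d\PP_{b+h/\sqrt n}}{d\PP_b}=\frac1{\sqrt n}\sum_{i=1}^nA_bh(Y_{i-1},Y_i)-\frac12\|h\|_{LAN}^2+o_{\PP_b}(1).
\]
Here $\|h\|^2_{LAN}=\E_b[A_bh(Y_0,Y_1)^2]$, and the first term on the right converges in law to $N(0,\|h\|_{LAN}^2)$. The information bound for $\langle\psi,b\rangle_{L^2}$ is therefore
\[
\sigma_b^2(\psi)=\sup_{0\ne h\in C^1_0}\frac{\langle\psi,h\rangle_{L^2}^2}{\|h\|_{LAN}^2}.
\]
The next result shows that, up to constants, this bound does not depend on the regularity of $b$.

\begin{prop}\label{prop:info}
Let $b\in\Theta(0,B)$ and $h\in C^1_0$, and let $H$ be the primitive of $h$ with $\int H\mu_b=0$. Then $\|h\|_{LAN}\simeq\|H\|_{L^2}$. For $\psi\in L^2$, the bound $\sigma_b(\psi)$ is finite if and only if $\psi\in H^1$ and $\psi(0)=\psi(1)=0$. In that case $\sigma_b(\psi)\simeq\|\psi'\|_{L^2}$. All constants depend only on $B$ and $\Delta$.
\end{prop}

\begin{proof}
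Write $\mu=\mu_b$, and let $P$ be the transition operator. We have $\partial_\eta\mu_{b+\eta h}|_{\eta=0}=H\mu$ in the uniform norm. Proposition \ref{prop:stab} gives
\[
|A_bh(x,y)-H(y)|\lesssim\|H\mu\|_*+\|H/\mu\|_*\lesssim\|H\|_{L^2},
\]
and so $\|h\|_{LAN}\lesssim\|H\|_{L^2}$. Next differentiate the identity $\int\mu_{b+\eta h}(x)p_{b+\eta h}(x,y)\,dx=\mu_{b+\eta h}(y)$. The difference quotients are bounded by (\ref{stab}), so dominated convergence applies. By reversibility the result is
\[
\E_b[A_bh(Y_0,Y_1)\mid Y_1=y]=H(y)-PH(y).
\]
Hence $\|h\|_{LAN}\ge(1-e^{-\lambda_1\Delta})\|H\|_{L^2(\mu)}$, and $\lambda_1\ge c$ by Lemma \ref{lem:spec}.

Let $H_0$ be the primitive of $h$ with Lebesgue mean zero. Then $\|H_0\|_{L^2}\simeq\|H\|_{L^2}$, and the functions $H_0$ are dense among the mean zero elements of $L^2$. So $\sigma_b(\psi)<\infty$ if and only if there is a mean zero $v\in L^2$ with $\langle\psi,h\rangle_{L^2}=\int vH_0$ for all $h$, and then $\sigma_b(\psi)\simeq\|v\|_{L^2}$. After integration by parts, this identity says that $\psi=-\int_0^\cdot v$.
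\end{proof}

\subsection{Minimax rates}

For a functional $T$, define the minimax risk
\[
\mathcal R_n(T;\gamma,B)=\inf_{\hat T}\ \sup_{b\in\Theta(\gamma,B)}\E_b|\hat T-T(b)|,
\]
where $\hat T$ ranges over the measurable functions of $X^{(n)}$. Set
\[
\varepsilon_n=\begin{cases}n^{-\gamma(9-4\gamma)/(2+8\gamma)},&0<\gamma<1/4,\\ n^{-1/2},&1/4\le\gamma\le1.\end{cases}
\]

\begin{thm}[Linear functionals of the drift]\label{thm:main}
Let $\psi\in C^2([0,1])$ be nonzero with $\psi(0)=\psi(1)=0$, and let $T(b)=\langle\psi,b\rangle_{L^2}$. For all $\Delta>0$, $B>0$ and $0<\gamma\le1$,
\[
\mathcal R_n(T;\gamma,B)\simeq\varepsilon_n .
\]
\end{thm}

By (\ref{parts}), this is the case $g=-\psi'$, $f=\log$ of the next theorem, where then $\Psi(t)=-t$.

\begin{thm}[Integral functionals]\label{thm:gen}
Let $g\in C^1([0,1])$ be nonzero, let $f\in C^5((0,\infty))$, and set
\[
T(b)=\int_0^1g(x)f(\mu_b(x))\,dx,\qquad\Psi(t)=t^3f''(t).
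\]
\begin{enumerate}
\item For all $B>0$ and $0<\gamma\le1$, we have $\mathcal R_n(T;\gamma,B)\lesssim\varepsilon_n$.
\item If $\Psi$ is not constant, there is $B_0\ge0$ such that $\mathcal R_n(T;\gamma,B)\gtrsim\varepsilon_n$ for all $B>B_0$ and $0<\gamma\le1$. If $\Psi'(1)\ne0$, one can take $B_0=0$.
\item If $\Psi$ is constant, that is $f(t)=a_0+a_1t+a_2/t$, and if $g$ vanishes near $0$ and $1$, then $\mathcal R_n(T;0,B)\lesssim n^{-1/2}$ for all $B>0$.
\end{enumerate}
\end{thm}

In particular, $\varepsilon_n$ is the minimax rate for $\int\mu_b^2$ and for $\int\mu_b\log\mu_b$, for every $B>0$.

For $0<\gamma\le1/4$, both proofs use a fine frequency $k$ and a coarse frequency $K$. They are the least powers of two with
\[
k\ge n^{2/(1+4\gamma)},\qquad K\ge n^{(1-4\gamma)/(2+8\gamma)} .
\]
Then $1\le K\lesssim\sqrt n$, $k\ge n$, and
\begin{equation}\label{scales}
\frac{\sqrt k}n\simeq k^{-2\gamma}\simeq\frac K{\sqrt n},\qquad
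\varepsilon_n\simeq K^{-\gamma}k^{-2\gamma}\simeq\frac{K^{1-\gamma}}{\sqrt n}.
\end{equation}

\subsection{Statistical consequences}

Let $0<\gamma<1/4$ and let $\psi$ be as in Theorem \ref{thm:main}. Then $\sigma_b(\psi)$ is bounded on $\Theta(\gamma,B)$, while $\sqrt n\,\mathcal R_n$ diverges polynomially. This failure is local and involves only smooth drifts. The least favourable drifts below lie in $C_c^\infty((0,1))$, and their primitives tend to zero uniformly. By Proposition \ref{prop:info}, the lower bound therefore persists if $\Theta(\gamma,B)$ is intersected with any fixed ball around $b=0$ in the LAN norm at $0$. Whatever extension of the LAN expansion to rougher drifts one proves, it cannot lead to uniform $\sqrt n$-inference on these classes.

On the other hand, the dependent sample is more informative than an independent one. For independent draws from $\mu_b$, $b\in\Theta(\gamma,B)$, the lower bound $n^{-4\gamma/(1+4\gamma)}$ of \cite{br,bm} applies to $\langle\psi,b\rangle_{L^2}$, to $\int\mu_b^2$ and to the entropy. (To see this for our class, compare $m$ with the densities $\mu_\xi^+$ below, using (\ref{Texp}) and Step 3 with $q\equiv1$.) The diffusion improves on this rate by the factor $K^{-\gamma}$.

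Our results concern rates only. The estimators depend on $\gamma$ and $B$, and for $\gamma\ge1/4$ we do not claim that they attain the constant $\sigma_b^2(\psi)$.

\subsection{Proof of the lower bound}

We prove part 2 of Theorem \ref{thm:gen}. Choose $t_0>0$ with $\Psi'(t_0)\ne0$. Choose an interval $I=[x_0,x_0+|I|]\subset(0,1)$ on which $g$ has no zero, with $t_0|I|<1$. Let $\mu_*$ be a smooth positive probability density that equals $t_0$ on $I$ and is constant near each endpoint. Put $B_0=\|(\log\mu_*)'\|_\infty$. If $\Psi'(1)\neq0$, we take $t_0=1$ and $\mu_*=1$, so that $B_0=0$. Fix $B>B_0$.

First let $\gamma\ge1/4$. Take a smooth $v$, supported in $I$, with $\int v=0$ and $\int gv^3\ne0$. Then also $\int gv^2\ne0$. Since $f''(t_0)$ and $f'''(t_0)$ do not both vanish, the map $\eta\mapsto\int gf(\mu_*+\eta v)$ has a nonzero second or third derivative at $0$. Hence its first derivative is nonzero at some arbitrarily small $\eta_1$. The parameters $\eta_1$ and $\eta_1+cn^{-1/2}$ give two drifts in $\Theta(\gamma,B)$ whose values of $T$ differ by $\gtrsim n^{-1/2}$. By (\ref{kl}) and Pinsker's inequality, their laws are at total variation distance at most $1/2$ if $c$ is small. Le Cam's two-point bound gives the claim.

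From now on $\gamma<1/4$, so that $K\to\infty$, $n/k\to0$ and $8K$ divides $k$. Let $a\in(0,1/2)$ be a small constant, to be chosen, and put
\[
\alpha=aK^{-\gamma},\qquad\beta=a^2k^{-2\gamma}.
\]
The implicit constants below do not depend on $a$.

\medskip\noindent\textit{1. The drifts.}
Fix a smooth $1$-periodic function $\omega$ with mean zero and $|\omega|\le1$. We require that it vanish near the integers, equal $1$ on $[\frac18,\frac38]$, and equal $-1$ on $[\frac58,\frac78]$. Define the probability density
\[
m(x)=\mu_*(x)\Big(1+\alpha\,\omega\Big(\frac{K(x-x_0)}{|I|}\Big)\one_I(x)\Big).
\]
Let $E_+$ and $E_-$ be the subsets of $I$ on which the argument of $\omega$ lies, modulo $1$, in $[\frac18,\frac38]$ and $[\frac58,\frac78]$ respectively. On $E_\pm$ we have $m=t_\pm:=t_0(1\pm\alpha)$. Divide $I$ into $k$ equal cells. Each of $E_+$ and $E_-$ is a union of $k/4$ cells.

Fix a nonzero $\phi\in C_c^\infty((0,1))$ with $|\phi|\le1$ and $\phi(1-x)=-\phi(x)$. For $\xi\in\{-1,1\}^{k/4}$, let $\phi^\pm_\xi$ vanish off $E_\pm$. On the $j$-th cell of $E_\pm$, counted from the left, let it equal $\xi_j\phi$ transported affinely to that cell. By the symmetry of $\phi$, for $0\le\theta\le1/2$,
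\[
\int_0^1\frac1{1+\theta\phi}-1=\int_0^1\frac{\theta^2\phi^2}{1-\theta^2\phi^2}=\theta^2\int_0^1\phi^2+O(\theta^4),
\]
and this expression increases strictly in $\theta$. Define $\theta_\pm>0$ by requiring it to equal $t_\pm\beta$. Then $\theta_\pm\simeq ak^{-\gamma}$. Set
\[
\mu_\xi^\pm=m(1+\theta_\pm\phi^\pm_\xi),\qquad b_\xi^\pm=(\log\mu^\pm_\xi)',\qquad r_\pm=\frac1m+\beta\one_{E_\pm}.
\]
Each $\mu_\xi^\pm$ is a probability density. It is the invariant density of the drift $b^\pm_\xi\in C_c^\infty((0,1))$.

The difference $\log\mu_\xi^\pm-\log\mu_*$ is a sum of two functions, with supremum norms $\lesssim aL^{-\gamma}$ and Lipschitz constants $\lesssim aL^{1-\gamma}$, where $L=K$ and $L=k$ respectively. Its $\gamma$-H\"older seminorm is therefore $\lesssim a$, and $b_\xi^\pm\in\Theta(\gamma,B)$ for small $a$.

By the choice of $\theta_\pm$, both $\mu_\xi^\pm-m$ and $1/\mu_\xi^\pm-r_\pm$ integrate to zero over every cell. They are bounded and vanish off $E_\pm$. Also, $E_+$ and $E_-$ have equal measure within each of the $K$ periods. Hence
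\begin{equation}\label{weak}
\|\mu_\xi^\pm-m\|_*+\|1/\mu_\xi^\pm-r_\pm\|_*\lesssim\frac1k,\qquad\|r_+-r_-\|_*\lesssim\frac\beta K\lesssim\frac{a^2}{\sqrt n}.
\end{equation}
All these pairs of coefficients lie in one class $\mathcal A_\Lambda$.

\medskip\noindent\textit{2. Separation of the functional.}
On each cell of $E_\pm$, replace $g$ by a constant, at total cost $O(1/k)$, and expand $f$ around $t_\pm$. Odd powers of $\phi$ integrate to zero, and $\theta_\pm^2\int\phi^2=t_\pm\beta+O(\beta^2)$. So, uniformly in $\xi$,
\begin{equation}\label{Texp}
T(b_\xi^\pm)=\int_0^1gf(m)+\frac\beta2\,\Psi(t_\pm)\int_{E_\pm}g+O(\beta^2+1/k).
\end{equation}
The set $E_-$ is the translate of $E_+$ by $|I|/(2K)$. Thus $\int_{E_+}g-\int_{E_-}g=O(1/K)$, while $|\int_{E_+}g|\gtrsim1$. Moreover $|\Psi(t_+)-\Psi(t_-)|\gtrsim\alpha$. For fixed $a$, each of $\beta/K$, $\beta^2$ and $1/k$ is $o(\alpha\beta)$. By (\ref{scales}),
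\begin{equation}\label{sep}
\min_{\xi,\xi'}|T(b_\xi^+)-T(b_{\xi'}^-)|\gtrsim\alpha\beta\simeq a^3\varepsilon_n .
\end{equation}

\medskip\noindent\textit{3. Homogenisation of the mixtures.}
Let $\bar\PP_\pm$ be the mixture of the laws $\PP_{b^\pm_\xi}$ over uniformly distributed $\xi$, and let $\Q_\pm=\Q_{m,r_\pm}$. Fix a sign and drop it from the notation, writing $q=q_{m,r}$. By (\ref{lik}), (\ref{weak}) and Proposition \ref{prop:stab},
\[
\frac{d\PP_{b_\xi}}{d\Q}\le e^{Cn/k}\prod_{i=0}^n\big(1+\theta\phi_\xi(Y_i)\big).
\]
For two sign vectors, write $(1+\theta\phi_\xi)(1+\theta\phi_{\xi'})=1+v$. Since $q$ is bounded and Lipschitz, (\ref{bv}) gives
\[
\int_0^1q(x,y)m(y)(1+v(y))\,dy\le1+C\|mv\|_*\qquad\text{for all }x .
\]
As $1+v\ge0$, we can integrate out $Y_n,Y_{n-1},\dots,Y_0$ in turn. This yields
\[
\E_\Q\prod_{i=0}^n(1+v(Y_i))\le\exp(Cn\|mv\|_*).
\]
The integral of $mv$ over the $j$-th cell is $t\theta^2|I|k^{-1}\xi_j\xi_j'\int\phi^2$. Consequently
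\[
\|mv\|_*\lesssim\frac1k+\frac{\theta^2}{\sqrt k}\,Z,\qquad Z=\frac1{\sqrt k}\max_l\Big|\sum_{j\le l}\xi_j\xi_j'\Big| .
\]
For independent uniform $\xi,\xi'$, Hoeffding's maximal inequality gives $\Pr(Z>z)\le2e^{-z^2/2}$. By (\ref{scales}), $n\theta^2/\sqrt k\lesssim a^2$. We conclude that
\begin{equation}\label{chi}
\E_\Q\Big(\frac{d\bar\PP}{d\Q}\Big)^2\le e^{Cn/k}\,\E e^{Ca^2Z}\le1+C'a^2+o(1).
\end{equation}

\medskip\noindent\textit{4. Conclusion.}
By (\ref{kl}) and (\ref{weak}), $\mathrm{KL}(\Q_+,\Q_-)\lesssim a^4$. Together with (\ref{chi}), this bounds the total variation distance between $\bar\PP_+$ and $\bar\PP_-$ by $Ca+o(1)$. Fix $a$ so that the distance is eventually at most $1/2$. Then every test between the two mixtures errs with probability at least $1/4$ under one of them. Given $\hat T$, apply this to the test that selects the sign whose set of values $\{T(b_\xi^\pm)\}$ is nearer to $\hat T$. By (\ref{sep}), some $b=b^\pm_\xi$ satisfies $\PP_b(|\hat T-T(b)|\ge ca^3\varepsilon_n)\ge1/4$. \qed

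\section{Construction of the estimators}\label{sec:upper}

In this section we prove parts 1 and 3 of Theorem \ref{thm:gen}. We write $\mu=\mu_b$, $q=q_{\mu,1/\mu}$ and $(\lambda,u)=(\lambda_1,u_1)$, with $u$ increasing as in Lemma \ref{lem:spec}. In Sections \ref{sec:prelim}--\ref{sec:scale} we assume only that $b\in\Theta(0,B)$.

\subsection{Preliminaries and notation}\label{sec:prelim}

Cut the sample into five consecutive disjoint blocks, numbered $0,\dots,4$, of $N+1=\lfloor(n+1)/5\rfloor$ observations each. By (\ref{lik}) and $q\le C$, their joint density is at most $C^4$ times that of five independent stationary blocks. To bound a risk up to constants, we may therefore assume that the blocks are independent, and we do so.

Within a block we label the observations $Y_0,\dots,Y_N$. Let $\hat\mu_i$ be the empirical measure of $Y_1,\dots,Y_N$ in block $i$, and let $\nu_i=\hat\mu_i-\mu$.

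\begin{lem}\label{lem:mix}
For a function $Z$ on $[0,1]^2$, let $\bar Z=N^{-1}\sum_{i=1}^NZ(Y_{i-1},Y_i)-\E Z(Y_0,Y_1)$.
\begin{enumerate}
\item If $Z$ is real-valued, then $\E\bar Z^2\lesssim\|Z\|_{L^2}^2/n$.
\item Suppose that $Z$ takes values in the symmetric $M\times M$ matrices, and that $\|Z\|\le R$ and $\|\E Z(Y_0,Y_1)^2\|\le R$ in operator norm. Then for $0<t\le1$,
\[
\PP_b(\|\bar Z\|>t)\lesssim M\log n\ \exp\Big(-\frac{cnt^2}{R\log n}\Big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
The $l$-step kernel $q^{(l)}$ is given by (\ref{qdef}) with $l\Delta$ in place of $\Delta$. By Lemma \ref{lem:spec}, $\|q^{(l)}-1\|_\infty\lesssim e^{-cl}$. So the covariance of two summands at lag $l\ge2$ is $\lesssim e^{-cl}\|Z\|_{L^2}^2$ in absolute value. For lags $0$ and $1$, use the Cauchy--Schwarz inequality and the boundedness of the density of $(Y_0,Y_1)$. This proves part 1.

Choose $\ell\simeq\log n$ with $q^{(\ell-1)}\le1+1/n$. Consider the pairs $(Y_{i-1},Y_i)$ with $i$ in one residue class modulo $\ell$. Their joint density is at most $(1+1/n)^n\le e$ times that of independent copies. For $N'$ independent centred symmetric matrices with norm at most $2R$ and second moment of norm at most $R$, the matrix Bernstein inequality \cite[Theorem 1.4]{tropp} bounds the probability that their average has norm above $t$ by
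\[
2M\exp\Big(-\frac{N't^2/2}{R+2Rt/3}\Big).
\]
Now $\bar Z$ is a convex combination of $\ell$ such averages, each with $N'\gtrsim n/\log n$. A union bound proves part 2.
\end{proof}

\subsection{Estimation of the first eigenpair}

We use the spectral estimator of \cite{ghr,ct}, with step functions on about $\sqrt n$ bins. With this choice both its bias and its second order error are of order $n^{-1/2}$, although $u$ is controlled only in Lipschitz norm.

\begin{lem}\label{lem:eig}
From one block one can construct estimators $\hat\lambda,\hat u$, with $|\hat\lambda|+\|\hat u\|_\infty\le C$, such that for every bounded function $h$,
\[
\E|\hat\lambda-\lambda|+\E\|\hat u-u\|_{L^2}^2\lesssim n^{-1/2},\qquad
\E\Big|\int_0^1h(\hat u-u)\Big|\lesssim\|h\|_\infty n^{-1/2}.
\]
\end{lem}

\begin{proof}
Norms and inner products in this proof are those of $L^2(\mu)$. Let $P$ be the transition operator and $\kappa=e^{-\lambda\Delta}$.

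\medskip\noindent\textit{1. Definition.}
Divide $[0,1]$ into $M=\lceil\sqrt n\rceil$ equal bins. Let $\mathcal V$ be the space of step functions on these bins, and $\Pi$ the orthogonal projection onto $\mathcal V$. For $x$ in the bin $I_a$, put $e_x=\one_{I_a}/\mu(I_a)$. Then $\langle e_x,v\rangle=\Pi v(x)$ and $\|e_x\|^2\lesssim M$. Define the self-adjoint operators
\[
\hat P=\frac1{2N}\sum_{i=1}^N\big(e_{Y_{i-1}}\otimes e_{Y_i}+e_{Y_i}\otimes e_{Y_{i-1}}\big),\qquad
\hat G=\mathrm{Id}-\Pi+\frac1N\sum_{i=1}^Ne_{Y_i}\otimes e_{Y_i}.
\]
Their means are $\Pi P\Pi$ and $\mathrm{Id}$. On $\mathcal V^\perp$ they equal $0$ and $\mathrm{Id}$. On $\mathcal V$ their bilinear forms are empirical averages that do not involve $\mu$.

If $\hat G$ is invertible, let $\hat\kappa$ be the second largest eigenvalue of the problem $\hat Pv=\hat\kappa\hat Gv$ in $\mathcal V$. Let $\tilde u$ be a corresponding eigenvector with $\langle\hat G\tilde u,\tilde u\rangle=1$ and $\int(x-\frac12)\tilde u(x)\,dx\ge0$. If $\hat G$ is not invertible, set $\hat\kappa=1$ and $\tilde u=0$. Both $\hat\kappa$ and $\tilde u$ can be computed from the data.

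\medskip\noindent\textit{2. The random perturbation.}
Put $D_1=\hat P-P$ and $D_2=\hat G-\mathrm{Id}$, and define
\[
\sigma(v)=|\langle D_1u,v\rangle|+|\langle D_2u,v\rangle|,\qquad\tau(v)=\|D_1v\|+\|D_2v\|.
\]
Since $q$ is Lipschitz, $\|P-\Pi P\Pi\|\lesssim1/M$. For deterministic $v$, part 1 of Lemma \ref{lem:mix} therefore gives
\begin{equation}\label{moments}
\E\sigma(v)^2\lesssim n^{-1}\|v\|^2,\qquad\E\tau(v)^2\lesssim n^{-1/2}\|v\|^2 .
\end{equation}
The first bound uses $\|\Pi u\|_\infty\le C$. For the second, sum the variances of the coefficients in the orthonormal basis $\varphi_a=\one_{I_a}/\sqrt{\mu(I_a)}$ of $\mathcal V$, and use $\sum_a\varphi_a^2\lesssim M$.

The random summands of $\hat P$ and $\hat G$ have norm $\lesssim M$. In the semidefinite order their squares are at most $CM(e_{Y_{i-1}}\otimes e_{Y_{i-1}}+e_{Y_i}\otimes e_{Y_i})$, because $(A+A^*)^2\le2(AA^*+A^*A)$ for every operator $A$. Also $\E[e_{Y_i}\otimes e_{Y_i}]=\Pi$. So part 2 of Lemma \ref{lem:mix} applies with $R\simeq M$. For every fixed $\eta>0$, the event
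\[
\Omega=\{\|D_1\|+\|D_2\|\le\eta\}
\]
thus has probability $1-O(1/n)$.

\medskip\noindent\textit{3. Expansion on $\Omega$.}
Let $\eta$ be small. The operator $\hat G^{-1/2}\hat P\hat G^{-1/2}$ is within $C\eta$ of $P$. By the min-max principle, its second largest eigenvalue is within $C\eta$ of $\kappa$. Since $\kappa\ge c$, this eigenvalue is positive and equals $\hat\kappa$. With $D=D_1-\hat\kappa D_2$, the eigenvalue equation reads
\begin{equation}\label{eigeq}
(P-\kappa)\tilde u=(\hat\kappa-\kappa)\tilde u-D\tilde u .
\end{equation}
Let $S$ be the inverse of $P-\kappa$ on $u^\perp$, extended by $Su=0$. By Lemma \ref{lem:spec}, $\|S\|\le C$. Put $\zeta=\tilde u-u$. Applying $S$ to (\ref{eigeq}), pairing (\ref{eigeq}) with $u$, and expanding the normalisation of $\tilde u$ give, in turn,
\begin{align}
\zeta&=\langle\zeta,u\rangle u+(\hat\kappa-\kappa)S\zeta-SD\tilde u,\label{e1}\\
(\hat\kappa-\kappa)\langle\tilde u,u\rangle&=\langle D\tilde u,u\rangle,\label{e2}\\
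2\langle\zeta,u\rangle&=-\|\zeta\|^2-\langle D_2\tilde u,\tilde u\rangle.\label{e3}
\end{align}
Since $\|\tilde u\|=1+O(\eta)$, (\ref{e1}) shows that $\tilde u=\pm u+O(\eta)$. The sign is $+$, because $\int(x-\frac12)u\,dx=\frac12\int x(1-x)u'\,dx\ge c$ by Lemma \ref{lem:spec}. Thus $\|\zeta\|\lesssim\eta$. By (\ref{e2}) and (\ref{e3}),
\[
|\hat\kappa-\kappa|+|\langle\zeta,u\rangle|\lesssim\sigma(u)+\tau(u)\|\zeta\|+\|\zeta\|^2 .
\]
Inserting this into (\ref{e1}) gives $\|\zeta\|\lesssim\tau(u)+\eta\|\zeta\|$. If $\eta$ is fixed small enough, we obtain
\[
\|\zeta\|\lesssim\tau(u),\qquad|\hat\kappa-\kappa|+|\langle\zeta,u\rangle|\lesssim\sigma(u)+\tau(u)^2 .
\]
Now pair (\ref{e1}) with a deterministic $v$ of norm at most $1$. Since $\langle SD\tilde u,v\rangle=\langle Du,Sv\rangle+\langle\zeta,DSv\rangle$,
\[
|\langle\zeta,v\rangle|\lesssim\sigma(u)+\tau(u)^2+\sigma(Sv)+\tau(u)\tau(Sv).
\]
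By (\ref{moments}), each of $\|\zeta\|^2$, $|\hat\kappa-\kappa|$ and $|\langle\zeta,v\rangle|$ has expectation $\lesssim n^{-1/2}$ on $\Omega$.

\medskip\noindent\textit{4. Truncation.}
Let $C_0$ bound $\lambda$ and $\|u\|_\infty$ over $\Theta(0,B)$. Truncate $\hat\kappa$ to $[e^{-C_0\Delta},1]$ and apply $-\Delta^{-1}\log$ to obtain $\hat\lambda$. Truncate $\tilde u$ to $[-C_0-1,C_0+1]$ to obtain $\hat u$. Pointwise, $|\hat u-u|\le|\zeta|$ and $|\hat u-\tilde u|\le\zeta^2$. Taking $v$ proportional to $h/\mu$ gives the claimed bounds on $\Omega$. The complement of $\Omega$ has probability $O(1/n)$, and the estimators are bounded there.
\end{proof}

\subsection{Linear functionals of the scale density}\label{sec:scale}

Let $s(x)=\min(x,1-x)$. For a Lipschitz function $w$ vanishing near $0$ and $1$, put
\[
w^\sharp=\frac{|w'|}s+\frac{|w|}{s^2}.
\]

\begin{lem}\label{lem:scale}
There are estimators $\hat S(w)$, based on blocks $1$--$3$, such that uniformly in all such $w$,
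\[
\E\Big|\hat S(w)-\int_0^1\frac w\mu\Big|\lesssim n^{-1/2}\Big(\|w^\sharp\|_\infty+\int_0^1\frac{w^\sharp}s\Big).
\]
\end{lem}

\begin{proof}
By Lemma \ref{lem:spec}, the function $J=\mu u'=-\lambda\int_0^\cdot u\mu$ satisfies $J\ge c_0s$, where $c_0>0$ depends only on $B$ and $\Delta$. Since $1/\mu=u'/J$, integration by parts gives
\[
\int_0^1\frac w\mu=-\int_0^1\frac{uw'}J\,dx-\lambda\int_0^1\frac{u^2w}{J^2}\,d\mu .
\]
Compute $\hat\lambda,\hat u$ from block 1, and define
\[
\hat J(x)=\max\Big\{c_0s(x),\,-\hat\lambda\int_{[0,x]}\hat u\,d\hat\mu_2\Big\},\qquad
\hat S(w)=-\int_0^1\frac{\hat uw'}{\hat J}\,dx-\hat\lambda\int_0^1\frac{\hat u^2w}{\hat J^2}\,d\hat\mu_3 .
\]
Apply Lemma \ref{lem:mix} conditionally on block 1, and Lemma \ref{lem:eig} with $h=\mu\one_{[0,x]}$. This gives $\E|\hat J(x)-J(x)|\lesssim n^{-1/2}$, uniformly in $x$.

We now replace the estimated quantities in $\hat S(w)$ one at a time, and bound the expected absolute change. Replacing $\hat\mu_3$ by $\mu$ costs $\lesssim n^{-1/2}\|w^\sharp\|_\infty$, by Lemma \ref{lem:mix} applied conditionally on blocks 1 and 2. Replacing $\hat\lambda$ by $\lambda$ has the same cost. Since $J,\hat J\ge c_0s$, replacing $\hat J$ by $J$ costs
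\[
\lesssim\int_0^1\frac{w^\sharp}s\,\E|\hat J-J|\lesssim n^{-1/2}\int_0^1\frac{w^\sharp}s .
\]
Finally, write $\hat u^2-u^2=2u(\hat u-u)+(\hat u-u)^2$. By Lemma \ref{lem:eig}, replacing $\hat u$ by $u$ costs $\lesssim n^{-1/2}\|w^\sharp\|_\infty$.
\end{proof}

Part 3 of Theorem \ref{thm:gen} follows, with the estimator $a_0\int g+a_1\int g\,d\hat\mu_0+a_2\hat S(g)$.

\subsection{Proof of the upper bound}

The classes $\Theta(\gamma,B)$ are nested, so it suffices to prove part 1 of Theorem \ref{thm:gen} for $0<\gamma\le1/4$. We subtract from $T$ a functional $\int w/\mu$ that nearly cancels its second derivative. The remainder is estimated by a Taylor expansion in the Haar basis, as in \cite{kp}. The truncation used for the higher order terms follows an idea of Robins, Li, Tchetgen and van der Vaart \cite{rltv}.

Let $\pi_j$ be the orthogonal projection in $L^2(dx)$ onto step functions on the dyadic cells of length $2^{-j}$. It acts on measures by forming histograms. We first record a moment bound. Let $A\subset\{1,\dots,4\}$ and $i_0\in A$. For $i\in A$, let $Q^{(i)}$ be either $\pi_{j_i}$ or $\pi_{j_i}-\pi_{j_i-1}$. Then for deterministic $v$,
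\begin{equation}\label{multi}
\E\Big(\int_0^1v\prod_{i\in A}Q^{(i)}\nu_i\Big)^2\lesssim\frac{\|v\|_{L^2}^2}n\prod_{i\in A\setminus\{i_0\}}\frac{2^{j_i}}n .
\end{equation}
Indeed, move $Q^{(i_0)}$ onto the other factors and condition on the other blocks. Lemma \ref{lem:mix} bounds the conditional second moment by $Cn^{-1}\int v^2\prod_{i\ne i_0}(Q^{(i)}\nu_i)^2$. The same lemma gives $\E(Q^{(i)}\nu_i(x))^2\lesssim2^{j_i}/n$ for every $x$. Independence of the blocks now yields (\ref{multi}).

\medskip\noindent\textit{1. The pilot estimator.}
Choose $j_0$ with $2^{j_0}\simeq n^{1/(1+2\gamma)}$. Let $\tilde\mu$ be $\pi_{j_0}\hat\mu_0$, truncated to $[e^{-B},e^B]$, and let $d=\mu-\tilde\mu$. Apply part 2 of Lemma \ref{lem:mix} to each cell, with $M=1$ and $R\simeq2^{j_0}$, and bound the bias by (\ref{mubounds}). With probability $1-O(1/n)$,
\begin{equation}\label{pilot}
\|d\|_\infty\le C2^{-j_0\gamma}\log n\lesssim K^{-\gamma}.
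\end{equation}
The last inequality holds because $2^{j_0}\gtrsim n^{2/3}$ and $K\lesssim\sqrt n$. The final estimator will be truncated to a bounded interval containing the range of $T$, so the exceptional event contributes $O(1/n)$ to its risk. From now on we condition on block 0 and assume (\ref{pilot}).

\medskip\noindent\textit{2. The weight.}
Lemma \ref{lem:scale} deteriorates near the endpoints, so we smooth more there. Let $\delta\le1/4$ be a power of $1/2$ with $\delta\simeq K^{-1/3}$. Divide each interval $[2^{-i-1},2^{-i}]\subset[\delta/2,1/2]$, and its mirror image about $1/2$, into $\lceil K2^{-5i/2}\rceil$ equal parts. Since $K\delta^{5/2}\gtrsim1$, the part containing $x$ has length $\simeq K^{-1}s(x)^{-3/2}$.

Let $\bar\mu$ be the piecewise linear interpolant of $\tilde\mu$ on this mesh. It takes values in $[e^{-B},e^B]$. By (\ref{mubounds}), (\ref{pilot}) and $\gamma\le1/4$, on $\{s\ge\delta/2\}$ we have
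\begin{equation}\label{mubar}
|\bar\mu-\tilde\mu|\lesssim K^{-\gamma}s^{-3/8},\qquad|\bar\mu'|\lesssim K^{1-\gamma}s^{9/8}.
\end{equation}
Let $\chi$ equal $0$ on $\{s\le\delta/2\}$, equal $1$ on $\{s\ge\delta\}$, and be linear in between. Define
\[
w=\tfrac12\,\chi\,g\,\Psi(\bar\mu).
\]
Then $w$ is bounded, $\|w'\|_\infty\lesssim K^{1-\gamma}$, and $w^\sharp\lesssim K^{1-\gamma}s^{1/8}+s^{-2}\one_{\{s\ge\delta/2\}}$. Since $\delta^{-2}\simeq K^{2/3}\le K^{1-\gamma}$, Lemma \ref{lem:scale} and (\ref{scales}) give
\begin{equation}\label{Sw}
\E\Big|\hat S(w)-\int_0^1\frac w\mu\Big|\lesssim\frac{K^{1-\gamma}+\delta^{-2}}{\sqrt n}\lesssim\varepsilon_n .
\end{equation}

\medskip\noindent\textit{3. Taylor expansion.}
Put $F(x,t)=g(x)f(t)-w(x)/t$ and $F_l(x)=\partial_t^lF(x,\tilde\mu(x))/l!$. Then
\begin{equation}\label{taylor}
T(b)=\int_0^1\frac w\mu+\sum_{l=0}^4U_l+O(\|d\|_\infty^5),\qquad U_l=\int_0^1F_l\,d^l .
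\end{equation}
The functions $F_l$ are uniformly bounded. On each dyadic cell of level $j_0$, the function $F_2$ is Lipschitz with constant $\lesssim K^{1-\gamma}$. By the choice of $w$ and (\ref{mubar}),
\begin{equation}\label{cancel}
|F_2|=\frac{|g|\,|\Psi(\tilde\mu)-\Psi(\bar\mu)|}{2\tilde\mu^3}\lesssim K^{-\gamma}s^{-3/8}\qquad\text{on }\{s\ge\delta\}.
\end{equation}
For $i=1,\dots,4$, the signed measures $\hat d_i=\hat\mu_i-\tilde\mu=d+\nu_i$ are independent and have mean $d$. The term $U_0$ is known. By Lemma \ref{lem:mix}, $\hat U_1=\int F_1(x)\,\hat d_1(dx)$ estimates $U_1$ with error $\lesssim n^{-1/2}$.

\medskip\noindent\textit{4. The quadratic term.}
Split $F_2$ into $F_2\one_{\{s\ge\delta\}}$ and $F_2\one_{\{s<\delta\}}$. The cuts fall on endpoints of cells of level $j_0$. Let $v$ be either piece. For $j\ge j_0$, estimate $\int vd^2$ by $\int v\,(\pi_j\hat d_1)(\pi_j\hat d_2)$. Up to sign, the bias equals
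\[
\int v\,(d-\pi_jd)^2+2\int(v-\pi_jv)(\pi_jd)(d-\pi_jd),
\]
where $|d-\pi_jd|=|\mu-\pi_j\mu|\lesssim2^{-j\gamma}$. Bounding the centred terms by (\ref{multi}), we find that the expected absolute error is
\begin{equation}\label{quad}
\lesssim\|v\|_{L^1}2^{-2j\gamma}+\|v\|_{L^2}\frac{2^{j/2}}n+K^{1-\gamma}2^{-j}+n^{-1/2}.
\end{equation}

For the interior piece, take $2^j=k$. By (\ref{cancel}), $\|v\|_{L^1}\le\|v\|_{L^2}\lesssim K^{-\gamma}$. So the first two terms of (\ref{quad}) are $\lesssim\varepsilon_n$, by (\ref{scales}).

For the boundary piece, take $2^j\simeq\delta^{1/2}k$. This is admissible, since $k2^{-j_0}\gtrsim n^{1/3}$ and $\delta^{1/2}\gtrsim n^{-1/12}$. Here $\|v\|_{L^1}\lesssim\delta$ and $\|v\|_{L^2}\lesssim\delta^{1/2}$. The first two terms of (\ref{quad}) are therefore
\[
\lesssim(\delta^{1-\gamma}+\delta^{3/4})k^{-2\gamma}\lesssim K^{-1/4}k^{-2\gamma}\lesssim\varepsilon_n .
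\]

In both cases $2^j\ge\sqrt n$, so the last two terms are $\lesssim\varepsilon_n$ as well. The sum $\hat U_2$ of the two estimators satisfies $\E|\hat U_2-U_2|\lesssim\varepsilon_n$.

\medskip\noindent\textit{5. The cubic and quartic terms.}
Put $Q_{j_0}=\pi_{j_0}$, and $Q_j=\pi_j-\pi_{j-1}$ for $j>j_0$. Then $d=\sum_{j\ge j_0}Q_jd$, and
\begin{equation}\label{levels}
\|Q_jd\|_\infty\lesssim2^{-j\gamma}\log n,\qquad2^{-2j\gamma}\lesssim2^j/n\qquad(j\ge j_0).
\end{equation}
For $l\in\{3,4\}$, define $R_l$ by $2^{R_l}=n^{l^2/(l-1+2l\gamma)}$, and let
\[
\hat U_l=\sum_{\substack{j_1,\dots,j_l\ge j_0\\ j_1+\dots+j_l\le R_l}}\int_0^1F_l\prod_{i=1}^lQ_{j_i}\hat d_i .
\]
By (\ref{levels}), the omitted indices cause a bias $\lesssim(\log n)^{2l}2^{-\gamma R_l}$.

Fix a retained index $(j_1,\dots,j_l)$, and let $j_{i_*}$ be its largest entry. After centring, the corresponding summand is a sum, over nonempty $A\subset\{1,\dots,l\}$, of the terms
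\[
\int_0^1F_l\prod_{i\notin A}Q_{j_i}d\ \prod_{i\in A}Q_{j_i}\nu_i .
\]
If $i_*\in A$, apply (\ref{multi}) with $i_0=i_*$. Otherwise apply it with any $i_0\in A$, and use $2^{-2\gamma j_{i_*}}\le2^{-2\gamma j_{i_0}}\lesssim2^{j_{i_0}}/n$. In either case, (\ref{levels}) bounds the second moment by a constant times
\[
\frac{(\log n)^{2l}}n\prod_{i\ne i_*}\frac{2^{j_i}}n\le(\log n)^{2l}n^{-l}2^{R_l(l-1)/l}=(\log n)^{2l}2^{-2\gamma R_l}.
\]
There are $\lesssim(\log n)^l$ retained indices. Hence $\E|\hat U_l-U_l|\lesssim(\log n)^{2l}2^{-\gamma R_l}$.

\medskip\noindent\textit{6. Conclusion.}
Up to logarithmic factors, the errors of $\hat U_3$ and $\hat U_4$ and the remainder in (\ref{taylor}) are powers of $1/n$, with exponents
\[
\frac{9\gamma}{2+6\gamma},\qquad\frac{16\gamma}{3+8\gamma},\qquad\frac{5\gamma}{1+2\gamma}.
\]
Each exponent exceeds $9\gamma/(2+8\gamma)$, so all three errors are $o(\varepsilon_n)$. Let $\hat T$ be $\hat S(w)+U_0+\sum_{l=1}^4\hat U_l$, truncated as in Step 1. By (\ref{Sw}) and Steps 3--5, its risk is $\lesssim\varepsilon_n$, uniformly over $\Theta(\gamma,B)$. \qed

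\section{Spectral analysis of $\LL_{m,r}$}\label{sec:spec}

In this section $(m,r)\in\mathcal A_\Lambda$, and constants depend only on $\Lambda$ and $\Delta$. The methods are classical. We give the proofs because the corresponding statements in \cite{ghr,wang} are made for classes that bound derivatives of $m$ and $r$.

\subsection{Bounds on eigenvalues and eigenfunctions}

\begin{lem}\label{lem:spec}
\begin{enumerate}
\item For $j\ge1$, we have $\Lambda^{-2}\le\lambda_j/(\pi j)^2\le\Lambda^2$ and $\|u_j\|_\infty\le\|u_j'\|_\infty\le\Lambda\lambda_j$.
\item We have $\lambda_2-\lambda_1\ge c$. The sign of $u_1$ can be chosen so that $J=u_1'/r=-\lambda_1\int_0^\cdot u_1m$ satisfies $J(x)\ge c\min(x,1-x)$.
\end{enumerate}
\end{lem}

\begin{proof}
The eigenvalue bounds follow from the min-max principle, by comparison with the case $m=r=1$. Integrating the eigenvalue equation gives $u_j'=-\lambda_jr\int_0^\cdot u_jm$, so $|u_j'|\le\Lambda\lambda_j$. Since $\int u_jm=0$, the function $u_j$ has a zero. This proves part 1.

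For part 2 we use the Pr\"ufer transformation. For $\lambda>0$, solve $u'=rJ$, $J'=-\lambda mu$ with $u(0)=-1$ and $J(0)=0$. Write $u=-\varrho\cos\vartheta_\lambda$ and $J=\varrho\sin\vartheta_\lambda$, with $\varrho(0)=1$ and $\vartheta_\lambda(0)=0$. Then
\[
\vartheta_\lambda'=r\sin^2\vartheta_\lambda+\lambda m\cos^2\vartheta_\lambda,\qquad
(\log\varrho)'=(\lambda m-r)\sin\vartheta_\lambda\cos\vartheta_\lambda .
\]
By Sturm's oscillation theorem (see \cite{zettl} for measurable coefficients), $u_j$ has exactly $j$ zeros. So $\vartheta_{\lambda_j}(1)=j\pi$. Since $\lambda_2\le C$, Gronwall's inequality gives
\[
\pi=\vartheta_{\lambda_2}(1)-\vartheta_{\lambda_1}(1)\le C(\lambda_2-\lambda_1).
\]
For $\lambda=\lambda_1$, the angle increases from $0$ to $\pi$ with $\vartheta_\lambda'\simeq1$, and $\varrho\simeq1$. Hence $J(x)\gtrsim\min(x,1-x)$. This bound survives normalisation, because $\|u\|_{L^2(m)}\le C$.
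\end{proof}

\subsection{Proof of Proposition \ref{prop:stab}}

By Lemma \ref{lem:spec}, the series (\ref{qdef}) converges in Lipschitz norm, uniformly over $\mathcal A_\Lambda$. This gives the upper bound and the Lipschitz bound on $q=q_{m,r}$.

For the lower bound, change variables to $\bar x=\int_0^xm$. This maps $L^2(m)$ isometrically onto $L^2(d\bar x)$. It turns $\LL_{m,r}$ into the Neumann operator $v\mapsto(av')'$, where $a(\bar x)=m(x)/r(x)\in[\Lambda^{-2},\Lambda^2]$. Extend $a$ to an even $2$-periodic function on $\mathbb R$. By Aronson's theorem \cite{aronson}, the heat kernel $\Gamma_t$ of the extended operator obeys two-sided Gaussian bounds with constants depending only on $\Lambda$. In particular $\Gamma_t(x,y)\ge ct^{-1/2}e^{-C(x-y)^2/t}$. By the method of images,
\[
q(x,y)=\sum_{l\in\mathbb Z}\big(\Gamma_\Delta(\bar x,2l+\bar y)+\Gamma_\Delta(\bar x,2l-\bar y)\big)\ge\Gamma_\Delta(\bar x,\bar y)\ge c .
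\]

It remains to prove (\ref{stab}). The functions $u_j/\sqrt{1+\lambda_j}$ form an orthonormal basis of $H^1$ for the inner product $\int u'v'/r+\int uvm$. Point evaluation is bounded on $H^1$, so
\begin{equation}\label{bessel}
\sup_x\sum_{j\ge0}\frac{u_j(x)^2}{1+\lambda_j}\le C .
\end{equation}
Let $\mathcal C$ be the contour $\{1+te^{\pm3\pi i/4}:t\ge0\}$, oriented upwards. For $z\in\mathcal C$ and $\lambda\ge0$, we have $|z+\lambda|\ge(1+\lambda)/\sqrt2$. By (\ref{bessel}) and Cauchy's formula, the Green function $G_z(x,y)=\sum_ju_j(x)u_j(y)/(z+\lambda_j)$ satisfies
\begin{equation}\label{contour}
\sup_{z\in\mathcal C}\sup_x\|G_z(x,\cdot)\|_{H^1}\le C,\qquad q(x,y)=\frac1{2\pi i}\int_{\mathcal C}e^{z\Delta}G_z(x,y)\,dz .
\end{equation}

Fix $x,y$ and $z$, and write $G=G_z(x,\cdot)$. Then
\begin{equation}\label{weakform}
\int_0^1\frac{G'v'}r+z\int_0^1Gvm=v(x)\qquad\text{for all }v\in H^1 .
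\end{equation}
It follows that the flux $\Phi=G'/r$ is given by $\Phi(t)=z\int_0^tGm-\one_{\{t>x\}}$. Its supremum norm and its total variation are thus $\lesssim1+|z|$.

Define $\tilde G=\tilde G_z(y,\cdot)$ and $\tilde\Phi=\tilde G'/\tilde r$ in the same way from $(\tilde m,\tilde r)$. Take $v=\tilde G$ in (\ref{weakform}), take $v=G$ in the corresponding equation for $\tilde G$, and subtract. Since $\tilde G_z$ is symmetric, we obtain
\[
G_z(x,y)-\tilde G_z(x,y)=\int_0^1(r-\tilde r)\Phi\tilde\Phi+z\int_0^1(\tilde m-m)G\tilde G .
\]
By (\ref{bv}), the modulus of the right side is at most $C(1+|z|)^2(\|r-\tilde r\|_*+\|m-\tilde m\|_*)$. The factor $e^{z\Delta}$ decays exponentially along $\mathcal C$. Inserting the bound into (\ref{contour}) therefore proves (\ref{stab}). \qed

\end{document}
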